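# A short proof of the minimax rate for total effects under additive interference with a sampled graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a known minimax theorem for estimating the total treatment effect on a partly observed network. There are $n\ge4$ units, whose noiseless outcomes are additive in the treatments with absolute coefficient mass at most one. In- and out-degrees are at most $d$, where $1\le d\le n-1$. Treatments are independent fair coins, and each true arrow is recorded independently with known probability $q\in[0,1]$. Over all measurable randomized estimators, the minimax squared risk lies between $F/90000$ and $24F$, where

$$F=\min\left\{1,\frac{d^2}{n[1-(1-q)^d]}\right\}$$

and $F=1$ at $q=0$. The earlier lower bound expands a likelihood that mixes over all placements of the unrecorded sources. We instead make the estimator invariant under relabeling and leave at least half of the population idle. On one fixed graph, the two hypotheses then differ only by a shift of independent baselines and a shift of one binomial count. A single calculation covers every admissible $n$, $d$, and $q$.

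## 1 Introduction

This paper reproves the main theorem of [S], which we call the source paper. The theorem concerns the average effect of treating everyone rather than no one. Responses are additive with unit coefficient mass, degrees are bounded by $d$, assignment is by independent fair coins, and each interference arrow is recorded independently with known probability $q$. For $n\ge4$ and $1\le d\le n-1$, the minimax squared risk satisfies

$$R_{n,d}(q)\asymp\min\left\{1,\frac{d^2}{n[1-(1-q)^d]}\right\}\asymp\min\left\{1,\frac{d^2}{n}+\frac d{nq}\right\}$$

with universal constants, and both minima equal one at $q=0$. Theorem 1 below contains every assertion of [S, Theorem 2], including the attaining rule and the exact conditions for consistency.

The difficulty is in the lower bound. Even when none of a source's arrows is recorded, its treatment is visible and it still moves outcomes. An estimator might therefore learn about missing arrows from the outcomes. The source paper controls this through an exact likelihood for the hidden allocation and a Walsh expansion to all orders.

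We replace that analysis with three observations.

1. **Labels can be discarded.** Averaging an estimator over relabelings does not increase its worst-case risk. The averaged rule sees units with no recorded arrow and zero outcome only through the number of them that are treated.
2. **Hidden sources can absorb the unknown sign.** Reversing the effect of a hidden source together with its treatment leaves the outcomes unchanged in the construction we use. Only the treated count moves.
3. **Idle units mask that count.** With $m$ sources, the count moves by order at most $\sqrt m$. Leaving $N\ge2m$ units unconnected adds binomial noise of order $\sqrt N$.

What remains is to compare a product distribution with a translate of itself. The upper bound also shortens, since one application of Cauchy–Schwarz controls the assignment variance.

Section 2 identifies what is borrowed and what is replaced. Sections 3–5 give the model and results, and Section 6 states their scope. All proofs are in the appendices, with the lower bound in Appendices B and C.

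## 2 Related work

The closest work is the source paper, whose proof is the only earlier one known to us. The model, theorem, and estimator are taken from it, as is the separation of assignment variance from edge-sampling variance. So are the basic parts of the hard instance: complete bipartite blocks, effects of opposite sign, and a shared cosine-squared baseline with its translation bound. That paper also identifies the number of treated hidden sources as the quantity that couples the blocks.

The arguments differ in how they handle this coupling. The source paper permits padding units but makes no use of their treatments. It computes a count-constrained likelihood, bounds Walsh energies, proves a chi-squared contraction, and derives a testing bound in three cases [S, Lemmas 3, 5, 6 and Theorem 4]. A second construction handles large degrees [S, Lemma 2]. Once the padding units serve as noise, none of these steps is needed. Nor do we need general chi-squared bounds for permutation mixtures, such as those of Han and Niles-Weed [2024].

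The tools used instead are standard. Symmetrizing a rule over a finite group is classical [Lehmann and Casella, 1998]. Under interference, Delarue and Lobel [2026, Theorem 3.5] use graph symmetry to reduce a minimax problem over static linear estimators. Our risk inequality is a form of Le Cam's two-point method [Le Cam, 1973]. Masking an anonymous count by the random bits of other participants is familiar from the shuffle model of differential privacy [Cheu et al., 2019; Balle et al., 2019]. Our variance step is a case of the variance drop lemma of Madiman and Barron [2007, Lemma 2]. We prove each tool in the form used.

With the graph known, the score below is the additive case of the SNIPE estimator of Cortez-Rodriguez, Eichhorn, and Yu [2023]. Kandiros, Harshaw, and Sävje [2026] and Karwa and Airoldi [2026] develop design-based minimax theory for neighborhood interference and exposure mappings. Their outcome classes and observation schemes differ from those considered here.

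## 3 Schedules, target, and sampling design

Fix integers $n\ge4$ and $1\le d\le n-1$ and a number $q\in[0,1]$. We call such parameters admissible. The population is $V=\{1,\dots,n\}$. A positive number divided by zero is read as $+\infty$.

**Definition 1 (Schedule class and target).** A schedule $\theta=(G,a,t,b)$ consists of a loopless directed graph $G\subseteq V^2$ and real coefficients. An arrow $(j,i)$ runs from source $j$ to recipient $i$. The potential outcomes are

$$Y_i(z)=a_i+t_iz_i+\sum_{j:(j,i)\in G}b_{ij}z_j,\qquad z\in\{0,1\}^V.$$

The class $\mathcal M_{n,d}$ consists of the schedules whose in- and out-degrees are at most $d$ and which satisfy

$$|a_i|+|t_i|+\sum_{j:(j,i)\in G}|b_{ij}|\le1\qquad(i\in V).$$

The target is

$$\tau(\theta)=\frac1n\sum_{i}\bigl(Y_i(\mathbf 1)-Y_i(\mathbf 0)\bigr)=\frac1n\sum_i\Bigl(t_i+\sum_{j:(j,i)\in G}b_{ij}\Bigr).$$

On this class, $|Y_i(z)|\le1$ and $|\tau(\theta)|\le1$.

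**Assumption 1 (Independent assignment and edge sampling).** The treatments $Z_j\sim\mathrm{Bernoulli}(1/2)$ and the marks $W_{ij}\sim\mathrm{Bernoulli}(q)$, $i\ne j$, are mutually independent.

**Definition 2 (Record and minimax risk).** The retained graph is $H=\{(j,i)\in G:W_{ij}=1\}$, and the record is $O=(H,Z,Y(Z))$. An estimator is a measurable real function $T(O,\xi)$, where $\xi$ is an independent uniform variable on $[0,1]$. It may depend on $n,d,q$. Set

$$L(T;\theta,q)=\mathbb E_\theta\bigl[(T-\tau(\theta))^2\bigr],\qquad R_{n,d}(q)=\inf_T\sup_{\theta\in\mathcal M_{n,d}}L(T;\theta,q).$$

We write $X_j=2Z_j-1$ for the treatment signs and $p=1-(1-q)^d$.

## 4 Minimax risk and the attaining rule

The estimator and risk scale are exactly those of the source paper.

**Definition 3 (Score and attaining rule).** For $q>0$, let

$$T_q=\frac2n\sum_iY_i(Z)\Bigl(X_i+\frac1q\sum_{j:(j,i)\in H}X_j\Bigr).$$

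For $q\in[0,1]$, let

$$u=\frac{5(d+1)^2}{n}+\frac{4d(1-q)}{nq}.$$

The rule $T^\star$ equals $\max\{-1,\min\{1,T_q\}\}$ if $u<1$, and equals zero otherwise. In particular, it is zero at $q=0$.

**Definition 4 (Risk scales).** Set

$$F=F(n,d,q)=\min\left\{1,\frac{d^2}{np}\right\},\qquad \Gamma=\frac{d^2}{n}+\frac d{nq}.$$

**Theorem 1 (Minimax risk and consistency).** Under Assumption 1, the following hold for all admissible $n,d,q$.

- **(Risk.)**
$$\frac{F}{90000}\le R_{n,d}(q)\le\sup_{\theta\in\mathcal M_{n,d}}L(T^\star;\theta,q)\le24F.$$
- **(Scale.)** We have $F(n,d,0)=1$, $F(n,d,1)=\min\{1,d^2/n\}$, and
$$\tfrac12\min\{1,\Gamma\}\le F\le\min\{1,\Gamma\}.$$
- **(Consistency.)** For admissible sequences $d_n,q_n$, estimators $T_n$ with $\sup_{\theta\in\mathcal M_{n,d_n}}L(T_n;\theta,q_n)\to0$ exist if and only if
$$\frac{d_n^2}{n}\to0\qquad\text{and}\qquad\frac{d_n}{nq_n}\to0.$$

These constants are at least as good as those in [S, Theorem 6]. There the lower risk constant is $1/(2560000\pi^2)$, the upper risk constant is also $24$, and the upper scale comparison has the factor $(1-e^{-1})^{-1}$.

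## 5 Full retention and the supplied graph

Let $R^G_{n,d}(q)$ be the minimax risk when the estimator also receives $G$. The source paper credits the rate for this problem to a research note by CausalSmith [2026]. It proves the corresponding lower bound separately and uses it in the main theorem. Here the rate follows from Theorem 1.

**Corollary 1 (Supplied-graph risk).** Under Assumption 1, for all admissible $n,d,q$,

$$\frac1{90000}\min\left\{1,\frac{d^2}n\right\}\le R^G_{n,d}(q)=R_{n,d}(1)\le24\min\left\{1,\frac{d^2}n\right\}.$$

When $q\ge1/d$ we have $\Gamma\le2d^2/n$. In that range, supplying the graph improves the minimax risk by at most a constant factor.

## 6 Limitations and future work

The contribution is a proof of an existing theorem, and the constants are not optimized. We do not reprove the auxiliary testing-radius results [S, Theorems 4 and 5]. Those cover block layouts with no idle units, where our masking argument does not apply. The minimax theorem does not need such layouts, because leaving units idle costs only a constant factor in the target.

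The sign reversal uses the symmetry of a fair coin. Other assignment probabilities would require a replacement for that step.

# Appendices

## A Risk of the inverse-inclusion score

**Lemma 1 (Score risk).** For $q>0$ and $\theta\in\mathcal M_{n,d}$,

$$\mathbb E_\theta\bigl[(T_q-\tau(\theta))^2\bigr]\le\frac{4(d+1)^2}{n}+\frac{4d(1-q)}{nq}\le u.$$

*Proof.* 1. Define

$$\mathcal N_i=\{i\}\cup\{j:(j,i)\in G\},\qquad \psi_i=Y_i(Z)\sum_{j\in\mathcal N_i}X_j,\qquad T_G=\frac2n\sum_i\psi_i.$$

Since $\mathbb EX_j=0$ and $\mathbb E[Z_lX_j]=\frac12\mathbf 1\{l=j\}$, we have $\mathbb ET_G=\tau(\theta)$. Since $|Y_i|\le1$, we have $\mathbb E\psi_i^2\le|\mathcal N_i|\le d+1$.

2. Expand $\psi_i=\sum_{J\subseteq\mathcal N_i}\hat\psi_i(J)\prod_{j\in J}X_j$ in the orthonormal products of signs. By the out-degree bound, a nonempty $J$ lies in at most $d+1$ of the sets $\mathcal N_i$. Cauchy–Schwarz gives

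$$\operatorname{Var}\Bigl(\sum_i\psi_i\Bigr)=\sum_{J\ne\varnothing}\Bigl(\sum_{i:J\subseteq\mathcal N_i}\hat\psi_i(J)\Bigr)^2\le(d+1)\sum_i\mathbb E\psi_i^2\le n(d+1)^2.$$

Hence $\operatorname{Var}(T_G)\le4(d+1)^2/n$.

3. Finally,

$$T_q-T_G=\frac2n\sum_{(j,i)\in G}Y_i(Z)X_j\Bigl(\frac{W_{ij}}q-1\Bigr).$$

Given $Z$, the sum has at most $nd$ independent centered terms, each of variance at most $(1-q)/q$. Thus $T_q-T_G$ is orthogonal to $T_G-\tau(\theta)$ and has second moment at most $4d(1-q)/(nq)$. Adding the two bounds proves the lemma. ∎

## B Invariant rules and the block experiment

### B.1 Averaging over labels

A permutation $\kappa$ of $V$ acts on records and schedules by relabeling the units. Call a measurable function $T(O)$ *invariant* if $T(\kappa O)=T(O)$ for all $\kappa$ and $O$.

**Lemma 2 (Reduction to invariant rules).** For every estimator there is a nonrandomized invariant estimator whose worst-case risk over $\mathcal M_{n,d}$ is no larger.

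*Proof.* Clipping to $[-1,1]$ does not increase the loss, so assume $|T|\le1$. The rule

$$\bar T(O)=\frac1{n!}\sum_\kappa\int_0^1T(\kappa O,\xi)\,d\xi$$

is invariant. The law of $\kappa O$ under $\theta$ is the law of $O$ under $\kappa\theta$. Moreover, $\kappa\theta\in\mathcal M_{n,d}$ and $\tau(\kappa\theta)=\tau(\theta)$. By Jensen's inequality,

$$L(\bar T;\theta,q)\le\frac1{n!}\sum_\kappa L(T;\kappa\theta,q)\le\sup_{\theta'\in\mathcal M_{n,d}}L(T;\theta',q).\qquad∎$$

### B.2 A fixed graph with idle units

Set

$$k=\min\{d,\lfloor n/4\rfloor\},\qquad B=\left\lfloor\frac n{4k}\right\rfloor,\qquad m=Bk,\qquad N=n-2m,\qquad h=\frac{\sqrt F}{15}.$$

Then

$$\frac n8\le m\le\frac n4,\qquad N\ge2m,\qquad Fmp\le k^2.\tag{1}$$

The first two assertions follow from $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$. For the third, if $k=d$ then $Fmp\le Fnp\le d^2$. Otherwise $k=\lfloor n/4\rfloor\ge m$, so $Fmp\le m\le k^2$.

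Fix a partition of $V$ into source blocks $S_1,\dots,S_B$ and recipient blocks $C_1,\dots,C_B$, all of size $k$, and a set $I$ of $N$ *idle* units. Let

$$G=\bigcup_{\ell=1}^BS_\ell\times C_\ell.$$

Independently of $(Z,W)$, draw independent baselines $U_1,\dots,U_B$ with density

$$f(w)=2\cos^2(\pi w)\,\mathbf 1\{|w|\le1/2\}.$$

For $\sigma\in\{-1,1\}$, let $\theta_{\sigma,U}$ have graph $G$, with $b_{ij}=2\sigma h/k$ on its arrows and $a_i=U_\ell-\sigma h$ for $i\in C_\ell$. All other coefficients are zero. Sources and idle units have outcome zero, and every unit in $C_\ell$ has outcome

$$y_\ell=U_\ell+\frac{\sigma h}{k}\sum_{j\in S_\ell}X_j.$$

Degrees are at most $k\le d$, and coefficient masses are at most $\frac12+3h\le1$. Hence

$$\theta_{\sigma,U}\in\mathcal M_{n,d},\qquad\tau(\theta_{\sigma,U})=\sigma\Delta,\qquad\text{where }\Delta=\frac{2hm}n\ge\frac h4.\tag{2}$$

### B.3 Reduction to independent shifts

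Call a source *revealed* if at least one of its arrows is in $H$, and *hidden* otherwise. For $j\in V\setminus I$, define

$$\eta_j=\begin{cases}\sigma X_j,&j\text{ is a hidden source},\\ X_j,&\text{otherwise},\end{cases}$$

and put $\omega=(H,\eta)$. The following sums are functions of $\omega$:

$$A_\ell=\sum_{j\in S_\ell\text{ revealed}}\eta_j,\qquad M_\ell=\sum_{j\in S_\ell\text{ hidden}}\eta_j,\qquad M=\sum_\ell M_\ell.$$

Let $Q$ consist of the hidden sources and the idle units, and put $K=\sum_{j\in Q}X_j$. Let $\beta$ be the mass function on $\mathbb Z$ of a sum of $N$ independent fair signs.

**Lemma 3 (Shift representation).** In this experiment the following hold.

(a) The law of $\omega$ does not depend on $\sigma$. Moreover, $\mathbb EM^2\le m$ and $\mathbb E\sum_\ell A_\ell^2\le mp$.

(b) Given $\omega$, the pair $(y,K)$ has density

$$g_\sigma(\omega,v,x)=\beta(x-\sigma M)\prod_{\ell=1}^Bf\Bigl(v_\ell-\frac hkM_\ell-\frac{\sigma h}kA_\ell\Bigr)$$

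with respect to Lebesgue measure in $v\in\mathbb R^B$ and counting measure in $x\in\mathbb Z$.

(c) For every invariant $T$ there is a measurable $\Phi$, the same for both signs $\sigma$, such that $T(O)=\Phi(\omega,y,K)$.

*Proof.* 1. Given $H$ and $U$, the vector $(\eta,(X_j)_{j\in I})$ arises from $X$ by reversing a fixed set of signs, so it is uniform on $\{-1,1\}^V$. Thus $H$, $U$, $\eta$, and $(X_j)_{j\in I}$ are independent, and their laws do not depend on $\sigma$.

It follows that $\mathbb E[M^2\mid H]$ is the number of hidden sources and $\mathbb E[\sum_\ell A_\ell^2\mid H]$ is the number of revealed sources. Each of the $m$ sources is revealed with probability $1-(1-q)^k\le p$. This proves (a).

2. By the definition of $\eta$,

$$y_\ell=U_\ell+\frac hkM_\ell+\frac{\sigma h}kA_\ell,\qquad K=\sum_{j\in I}X_j+\sigma M.$$

The variables $U_1,\dots,U_B$ and $\sum_{j\in I}X_j$ are independent of one another and of $\omega$. This proves (b).

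3. Every unit in $Q$ is isolated in $H$ and has outcome zero. Permuting $Q$ therefore leaves the graph and outcome vector in the record unchanged, and only rearranges the treatments within $Q$. So $T(O)=T(O')$, where $O'$ is the rearranged record in which the treated members of $Q$ are those with the $(|Q|+K)/2$ smallest labels.

The record $O'$ can be computed from $(\omega,y,K)$ without knowing $\sigma$. Its graph is $H$, which determines $Q$. Its outcomes are $y_\ell$ on $C_\ell$ and zero elsewhere. Its signs are $\eta_j$ outside $Q$ and are determined by $K$ inside $Q$. Define $\Phi(\omega,y,K)=T(O')$, with value zero when $(|Q|+K)/2\notin\{0,\dots,|Q|\}$. This proves (c). ∎

The estimator does not observe $\omega$ in full. Part (c) shows that a lower bound for rules that are given $(\omega,y,K)$ applies to every invariant estimator.

## C Translation bounds and the minimax converse

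**Lemma 4 (Two translation bounds).** For every real $s$ and every integer $z$,

$$\int_{\mathbb R}\sqrt{f(w-s)f(w+s)}\,dw\ge1-20s^2,\qquad\sum_{x\in\mathbb Z}\sqrt{\beta(x-z)\beta(x+z)}\ge1-\frac{|z|}{\sqrt N}.$$

*Proof.* 1. The function $\varphi=\sqrt f$ is Lipschitz, with $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\pi$. We have $\varphi(w+s)-\varphi(w-s)=\int_{-s}^s\varphi'(w+v)\,dv$, so Minkowski's integral inequality bounds the $L^2$ norm of this difference by $2\pi|s|$. The integral in the lemma therefore equals

$$1-\tfrac12\|\varphi(\cdot+s)-\varphi(\cdot-s)\|_2^2\ge1-2\pi^2s^2\ge1-20s^2.$$

2. The function $\beta$ is unimodal on $N+2\mathbb Z$ and vanishes elsewhere, so $\sum_x|\beta(x+2)-\beta(x)|=2\max\beta$. A shift by $2z$ consists of $|z|$ shifts by two. Using $\sqrt{ab}\ge\min\{a,b\}$ and the triangle inequality, we get

$$\sum_x\sqrt{\beta(x-z)\beta(x+z)}\ge1-\frac12\sum_x|\beta(x+z)-\beta(x-z)|\ge1-|z|\max\beta.$$

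With $\nu=\lceil N/2\rceil$, the central binomial probability satisfies

$$(\max\beta)^2=\prod_{j=1}^\nu\Bigl(\frac{2j-1}{2j}\Bigr)^2\le\prod_{j=1}^\nu\frac{2j-1}{2j+1}=\frac1{2\nu+1}\le\frac1N.\qquad∎$$

**Proposition 1 (Minimax converse).** For all admissible $n,d,q$, we have $R_{n,d}(q)\ge F/90000$.

*Proof.* 1. By Lemma 2, it suffices to consider an invariant estimator $T$. Let $r$ be its worst-case risk, and take $\Phi$ and $g_\pm$ from Lemma 3. Let $\mu$ be the product of the common law of $\omega$, Lebesgue measure on $\mathbb R^B$, and counting measure on $\mathbb Z$. Then $g_+$ and $g_-$ are probability densities with respect to $\mu$, and by (2),

$$\int(\Phi-\sigma\Delta)^2g_\sigma\,d\mu=\mathbb E_U\,L(T;\theta_{\sigma,U},q)\le r\qquad(\sigma=\pm1).$$

Put $\rho=\int\sqrt{g_+g_-}\,d\mu$. The triangle inequality and Cauchy–Schwarz give

$$2\Delta\rho\le\int\bigl(|\Phi-\Delta|+|\Phi+\Delta|\bigr)\sqrt{g_+g_-}\,d\mu\le2\sqrt r.\tag{3}$$

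2. For fixed $\omega$, the integral of $\sqrt{g_+g_-}$ over $(v,x)$ is a product of $B+1$ factors in $[0,1]$. After translating each $v_\ell$ by $hM_\ell/k$, these are the quantities in Lemma 4 with $s=hA_\ell/k$ and $z=M$.

For $\alpha_i\in[0,1]$ we have $\prod_i\alpha_i\ge1-\sum_i(1-\alpha_i)$. Averaging over $\omega$, and then using Lemma 3(a), (1), and $h^2=F/225$, we obtain

$$\rho\ge1-\frac{\mathbb E|M|}{\sqrt N}-\frac{20h^2}{k^2}\,\mathbb E\sum_\ell A_\ell^2\ge1-\sqrt{\frac mN}-\frac{20}{225}\cdot\frac{Fmp}{k^2}\ge1-\frac1{\sqrt2}-\frac4{45}>\frac15.$$

3. By (2) and (3), $\sqrt r\ge\Delta/5\ge h/20=\sqrt F/300$. ∎

## D Verification note

The proofs invoke no result from [S] or from the other references. They have not been machine-checked.

## E Proofs of the main results

*Proof of Theorem 1.* 1. *Scale.* The endpoint values follow from $p=0$ at $q=0$ and $p=1$ at $q=1$. At $q=0$ we also have $F=\min\{1,\Gamma\}=1$.

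Let $q>0$. The union bound gives $p\le\min\{1,dq\}$. Also $(1-q)^d(1+dq)\le(1-q)^d(1+q)^d\le1$, so $p\ge dq/(1+dq)$. Hence

$$\frac\Gamma2\le\max\left\{\frac{d^2}n,\frac d{nq}\right\}\le\frac{d^2}{np}\le\Gamma.\tag{4}$$

Truncating at one gives the stated comparison.

2. *Risk.* The lower bound is Proposition 1, and the middle inequality holds because $T^\star$ is an estimator. If $u<1$, clipping does not increase the loss, so Lemma 1 bounds the risk of $T^\star$ by $u$. Otherwise $T^\star=0$ has risk $\tau(\theta)^2\le1$. Its worst-case risk is thus at most $\min\{1,u\}$.

For $q>0$, the inequality $d+1\le2d$ and (4) give

$$u\le20\frac{d^2}n+4\frac d{nq}\le24\frac{d^2}{np},$$

so $\min\{1,u\}\le24F$. At $q=0$, this last inequality holds because $F=1$.

3. *Consistency.* By the risk bounds, uniformly consistent estimators exist exactly when $F(n,d_n,q_n)\to0$. By the scale comparison, this is equivalent to $d_n^2/n+d_n/(nq_n)\to0$. Both terms are nonnegative, so the sum tends to zero exactly when each does. ∎

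*Proof of Corollary 1.* At $q=1$ the record is $(G,Z,Y(Z))$. A supplied-graph estimator has this information, so $R^G_{n,d}(q)\le R_{n,d}(1)$.

Conversely, clip a supplied-graph estimator to $[-1,1]$ and average it over $(W,\xi)$. The graph $H$ is a function of $(G,W)$, and $(W,\xi)$ has a known law and is independent of $Z$. The average is therefore a rule based on $(G,Z,Y(Z))$, and Jensen's inequality shows that its risk is no larger. Thus $R^G_{n,d}(q)=R_{n,d}(1)$, and Theorem 1 at $q=1$ gives the bounds. ∎

## References

- [S] The source paper: a manuscript on minimax squared-error precision under heterogeneous additive interference and sampled network information. Its main result is Theorem 2, "Observed-record precision frontier." The copy used here shows no title or author list.
- B. Balle, J. Bell, A. Gascón, and K. Nissim (2019). The privacy blanket of the shuffle model. arXiv:1903.02837.
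- CausalSmith (2026). Non-archival research note, Theorem thm:degree-frontier, as cited in [S].
- A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev (2019). Distributed differential privacy via shuffling. *EUROCRYPT 2019*. arXiv:1808.01394.
- M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*. arXiv:2208.05553.
- A. Delarue and I. Lobel (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.
- Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- V. Kandiros, C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- V. Karwa and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
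- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.
- E. L. Lehmann and G. Casella (1998). *Theory of Point Estimation*, second edition. Springer.
- M. Madiman and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory* 53. arXiv:cs/0605047.
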